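# When Does Byzantine-Robust Gradient Descent Determine a Model? Non-Convergence of H-nobs and a Condition-Number Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Convergence theorems for Byzantine-robust learning on heterogeneous data place the iterates near the optimum. They do not say whether training settles on a definite model, even when nobody attacks. We first show that H-nobs, which combines the fair objective $q$-FFL with norm-based screening, need not settle. On mean estimation each component converges alone, yet for every $q>0$ their combination can fail to converge from every initialization and under every non-summable step-size schedule. We then consider all aggregation rules that tolerate a fraction $\alpha$ of Byzantine users. In every dimension $d\ge2$, the largest condition number for which such a rule can guarantee exactly one stationary point is $\Theta(1/\alpha)$. The impossibility half requires no continuity, symmetry or equivariance. Finally, we give a norm-based rule that converges linearly up to a constant fraction of this threshold and has order-optimal error under attack.

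## 1 Introduction

In Byzantine-robust distributed learning, the server replaces the average of the users' gradients by a robust aggregate. H-nobs, proposed by Zhou, Xu, Wang and Tian [1], uses norm-based screening (NBS): it discards the longest gradients of a fairness-promoting objective and averages the rest. Its convergence bounds contain an error term proportional to the heterogeneity of the data, and they leave open what happens within that error.

This matters for fairness. The price of robustness is measured in [1] by running the algorithm without attackers and evaluating the trained model. The reading is unambiguous when the data determine that model, and otherwise it may depend on the initialization or the stopping time. We examine this through three questions.

The first question is "*Does H-nobs converge when nobody attacks?*" In plain mean estimation, ranking users by gradient norm amounts to ranking them by squared distance, so screening descends a trimmed loss. Fairness weights break this link.

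The second question is "*Can any robust rule guarantee a unique model?*" Averaging does so on every strongly convex problem. So does the median in one dimension. We show that in higher dimensions, robustness and uniqueness are compatible only for sufficiently well-conditioned problems.

The third question is "*Can the guarantee be obtained from gradient norms alone?*" This would retain the simplicity of NBS.

**Our contributions.** Let $\kappa$ be a common condition number of the local objectives.

- For every $q>0$ we construct a planar mean-estimation problem on which H-nobs has no stationary point and no run converges (Theorem 1).
- For $\kappa\ge1+160/\alpha$, every robust rule has a quadratic instance with no stationary point or with two well-separated ones. For $\kappa<2/\alpha-3$, the coordinate-wise trimmed mean always converges to a unique one (Theorem 2).
- Replacing screening by clipping at a suitable radius makes the update a contraction whenever $\alpha<4\kappa/(3(\kappa+1)^2)$ (Theorem 3).

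## 2 Related work

### 2.1 Error bounds for robust aggregation

NBS is also known as comparative gradient elimination [2]. Its combination with $q$-FFL [3] is due to [1], and another defense for $q$-FFL appears in [4]. The coordinate-wise trimmed mean (CTM) was analyzed in [5]. Under mean-square gradient heterogeneity $\sigma^2$, the optimal squared-gradient error is of order $\alpha\sigma^2$ [6, 7], and [8] connects such guarantees to inexact gradient methods. Robust rules can be biased even without attackers [6]. These results concern the error, and do not address existence or uniqueness of a limit.

Allouah et al. [9] show that heterogeneity which grows with the gradient norm lowers the breakdown point. Our threshold has a different cause. On our instances, bounded error is attainable for every $\alpha<1/2$ and every $\kappa$, by taking a median of the local minimizers.

### 2.2 Dynamics and stability of aggregation

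The descent argument for trimmed least squares is classical [10]. Charles and Rush [11] show that local steps can make federated averaging non-conservative. Boudou et al. [12] study the algorithmic stability of robust distributed learning. Durocher and Kirkpatrick [13] study how fast a multivariate median moves with its inputs, and construct a planar median with Lipschitz constant $4/\pi$.

Our lower bound is a quantitative relative of McConway's theorem [14] that opinion pools which commute with marginalization are linear. As in that theorem, we force the weights of coalitions to add up, here approximately. Our clipping radius is an origin-centered, trimmed version of the radius in ClippedGossip [15]; see [16] for another adaptive radius. The contribution there is the Lipschitz estimate and the resulting contraction. We know of no earlier condition-number threshold for uniqueness that covers all robust rules.

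## 3 Proposed framework

### 3.1 Basic setting

**Users and rules.** There are $m$ users with objectives $H_i:\mathbb R^d\to\mathbb R$, whose average is $H$. The server must tolerate $f=\alpha m$ Byzantine users, where $1\le f<m/2$. A *profile* is a tuple $g=(g_1,\dots,g_m)$ of vectors. Its mean is $\bar g$, and $\operatorname{diam}(g)=\max_{i,j}\|g_i-g_j\|$. A *rule* is any map $G$ from profiles to $\mathbb R^d$. Without attackers, training follows

$$\theta_{t+1}=\theta_t-\eta_t\,G\big(\nabla H_1(\theta_t),\dots,\nabla H_m(\theta_t)\big).\tag{1}$$

A point is *stationary* if the aggregate vanishes there. NBS discards the $b=\beta m$ longest inputs and averages the others. CTM discards the $f$ largest and $f$ smallest values in each coordinate and averages the others.

**Robustness.** We call $G$ *robust* if there is $R<\infty$ such that $G(g)\ne0$ whenever at least $m-f$ inputs equal one vector of norm greater than $R$. This only asks that $f$ attackers cannot halt training at an arbitrarily large gradient when all honest users agree. It holds for CTM, for the geometric median, for clipping at a fixed radius, and for NBS with $\alpha\le\beta<1-2\alpha$.

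**Well-posedness.** In a *$\kappa$-instance*, every $H_i$ is $1$-strongly convex and $\kappa$-smooth. Other strong convexity constants reduce to this case by rescaling. A rule is *$\kappa$-well-posed* if it has exactly one stationary point on every $\kappa$-instance. For a continuous rule and a constant step, this is necessary for all runs of (1) on each instance to share a limit.

### 3.2 Proposed algorithm

Norm-based clipping (NBC) uses the gradients that would survive screening to set a radius, and then retains every user.

**Algorithm 1** Norm-Based Clipping

1. Let $\mathcal U$ index the $m-f$ inputs of smallest norm.
2. Set $\tau=\big(\frac1f\sum_{i\in\mathcal U}\|g_i\|^2\big)^{1/2}$.
3. Shorten each input of norm greater than $\tau$ to norm $\tau$.
4. Output the average of all $m$ resulting vectors.

The cost is $O(md+m\log m)$. At most $f$ members of $\mathcal U$ can exceed $\tau$, so at most $2f$ inputs are shortened.

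## 4 Convergence analysis

### 4.1 Preliminaries

When all inputs advance in a direction $y$, their average cannot retreat. We measure how far an estimator departs from this property. For $\delta>0$, call a map $\Gamma$ from profiles to $\mathbb R^d$ *$\delta$-monotone* if

$$\max_i\|g_i'-g_i-ry\|\le r\quad\Longrightarrow\quad\langle\Gamma(g')-\Gamma(g),y\rangle\ge-\delta r\tag{2}$$

for all profiles $g,g'$, unit vectors $y$, and radii $r$ with $r\ge\operatorname{diam}(g)/2>0$.

The following lemma, proved in Appendix A, is the core of the lower bound.

**Lemma 1.** *Let $d\ge2$ and $R<\infty$. Suppose that $\Gamma$ is $\delta$-monotone, and that $\|\Gamma(g)-v\|\le R$ whenever at least $m-f$ inputs equal $v$. Then $\delta>\alpha/80$.*

The next lemma, proved in Appendix B, shows that NBC is close to averaging in both its increments and its values.

**Lemma 2.** *Let $G$ be NBC. For all profiles $g,g'$, with $\Delta=g'-g$,*

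$$\|G(g')-G(g)-\bar\Delta\|^2\le3\alpha\cdot\frac1m\sum_{i=1}^m\|\Delta_i\|^2.\tag{3}$$

*For every set $\mathcal M$ of $m-f$ users, with mean input $\bar g_{\mathcal M}$,*

$$\Big\|\frac{G(g)}{1-\alpha}-\bar g_{\mathcal M}\Big\|^2\le\frac{2\alpha}{1-\alpha}\cdot\frac1{m-f}\sum_{i\in\mathcal M}\|g_i\|^2.\tag{4}$$

### 4.2 Main theorems

**H-nobs without attackers.** In mean estimation with squared loss, the local losses and their $q$-FFL versions are

$$F_i(\theta)=\tfrac12\|\theta-c_i\|^2+v_i,\qquad H_i=\frac{F_i^{q+1}}{q+1}.\tag{5}$$

Here $c_i$ is the local mean and $v_i\ge0$ is half the total local variance. Theorem 1 is proved in Appendix C.

**Theorem 1.** *Run (1) with NBS on the objectives (5), breaking ties arbitrarily.*

*(a) If $q=0$, every run with a constant step $\eta\in(0,1]$ converges. If $b=0$, then from each initial point the run converges for all sufficiently small constant steps.*

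*(b) For every $q>0$, $b\ge1$ and $m\ge3b+3$, there are $c_i\in\mathbb R^2$, $v_i\ge0$ and $r_0>0$ such that every run with $\eta_t>0$ and $\sum_t\eta_t=\infty$ satisfies*

$$\operatorname{diam}\{\theta_t:t\ge T\}\ge r_0\qquad\text{for all }T.$$

*In particular, no such run converges and no point is stationary.*

**Arbitrary robust rules.** Write $\sigma(\theta)=\max_i\|\nabla H_i(\theta)-\nabla H(\theta)\|$ for the heterogeneity at $\theta$. Theorem 2 is proved in Appendix D.

**Theorem 2.** *(a) Let $d\ge2$ and $\kappa\ge1+160/\alpha$. For every robust rule, some quadratic $\kappa$-instance has either no stationary point or two stationary points $\theta,\theta'$ with*

$$\|\theta-\theta'\|\ge\sigma(\theta)/\kappa>0.$$

*Hence no robust rule is $\kappa$-well-posed.*

*(b) Suppose that $\alpha<2\kappa/(\kappa+1)^2$, which holds if $\kappa<2/\alpha-3$. With CTM and $\eta=2/(\kappa+1)$, the update (1) is a contraction on every $\kappa$-instance, with factor*

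$$\frac{\kappa-1}{(\kappa+1)\sqrt{1-2\alpha}}<1.$$

*Hence CTM is $\kappa$-well-posed in every dimension.*

**Norm-based clipping.** Theorem 3 is proved in Appendix E.

**Theorem 3.** *Let $G$ be NBC, used with a constant step $\eta>0$.*

*(a) Suppose that $\alpha<\frac{4\kappa}{3(\kappa+1)^2}$. Put $\nu=1-\frac{(\kappa+1)\sqrt{3\alpha}}{2\sqrt\kappa}>0$ and take $\eta\le\nu/(4\kappa)$. Every $\kappa$-instance has a unique stationary point $\hat\theta$, and without attackers*

$$\|\theta_T-\hat\theta\|^2\le(1-\eta\nu)^T\|\theta_0-\hat\theta\|^2.$$

*(b) Suppose that $\alpha<1/3$ and that the users outside a set $\mathcal M$ of size $m-f$ are Byzantine. Let the honest average $H_{\mathcal M}$ be $L$-smooth and bounded below, and assume $\frac1{m-f}\sum_{i\in\mathcal M}\|\nabla H_i-\nabla H_{\mathcal M}\|^2\le\sigma^2$ everywhere. For $\eta\le1/L$,*

$$\frac1T\sum_{t=0}^{T-1}\|\nabla H_{\mathcal M}(\theta_t)\|^2\le\frac{2\,(H_{\mathcal M}(\theta_0)-\inf H_{\mathcal M})}{(1-3\alpha)\eta T}+\frac{2\alpha}{1-3\alpha}\,\sigma^2.$$

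**Observations.** Theorem 2 locates the threshold at $\kappa=\Theta(1/\alpha)$, uniformly in $m$ and $d\ge2$. For the value $\alpha=0.2$ used in the experiments of [1], the proofs place it between $7.8$ and $100$. The error in Theorem 3(b) matches the lower bound of [6] up to a constant when $\alpha$ is bounded away from $1/3$.

### 4.3 Discussion

**The condition on $\alpha$ in H-nobs.** The strongly convex theorem of [1] assumes $\alpha<1/(1+2\kappa)$, with $\kappa$ the condition number of $H$, and concludes that the iterates approach a neighborhood of the optimum. When $\kappa$ bounds all local objectives, Theorem 2 shows that a condition of this order is exactly what a unique model requires. Theorem 3(a) covers the whole range $\alpha<1/(1+2\kappa)$, since $4\kappa(1+2\kappa)\ge3(\kappa+1)^2$ for $\kappa\ge1$.

**The cost to fairness.** In Theorem 3(a), suppose that no local gradient exceeds $\tau$ at the minimizer of $H$. Then that minimizer is stationary, so it equals $\hat\theta$. In this case NBC loses nothing on the fair objective when nobody attacks.

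**Robust location estimators.** Let $\Gamma$ be translation equivariant, satisfy the bias bound of Lemma 1, and obey $\|\Gamma(g')-\Gamma(g)\|\le\Lambda\max_i\|g_i'-g_i\|$. Comparing $g'$ with $(g_i+ry)_i$ gives (2) with $\delta=\Lambda-1$. By Lemma 1 and inequality (8) below, the least possible $\Lambda$ satisfies

$$1+\alpha/80\le\Lambda\le(1-2\alpha)^{-1/2}\qquad(d\ge2).$$

Resistance to gross outliers therefore forces an amplification of small perturbations by $1+\Theta(\alpha)$ as $\alpha\to0$. On the line there is no such cost, since the median has $\Lambda=1$.

**Limitations.** Theorem 2(a) concerns stationary points and does not assert that every rule oscillates. It does not cover methods whose stopping condition uses loss values or the whole history. The amplitude $r_0$ in Theorem 1 depends on the instance and may be small. The contraction results need a common bound on the local curvatures, which must be checked after applying the fairness transformation.

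## 5 Conclusion

Fair reweighting and norm-based screening can prevent convergence together on a problem where each converges alone. More generally, a Byzantine-robust rule can guarantee a unique stationary model only when $\alpha\kappa$ is bounded. Both the trimmed mean and a simple norm-based clipping rule attain this limit up to a constant factor. The optimal constant remains open.

# Appendices

## A Proof of Lemma 1

We assign each coalition a weight, show that the weights are nearly subadditive, and build a large coalition from small ones.

**Coalition weights.** Restrict the inputs to a plane through the origin and project the output onto that plane. Then replace $\Gamma(g)$ by $\frac18\sum_OO^{-1}\Gamma(Og_1,\dots,Og_m)$, where $O$ ranges over the symmetries of a square. Both hypotheses are preserved, and $\Gamma$ now commutes with these symmetries.

Let $v\ne0$ lie on an axis or a diagonal. Write $v1_S$ for the profile equal to $v$ on $S$ and to zero elsewhere. Reflection in the line through $v$ fixes this profile, so $\Gamma(v1_S)=\gamma_S(v)\,v$ for a scalar $\gamma_S(v)$. Define

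$$\gamma_S=\max\Big\{0,\ \limsup_{\|v\|\to\infty}\gamma_S(v)\Big\},$$

with $v$ ranging over the axes and diagonals. The bias bound gives $\gamma_S=0$ if $|S|\le f$, and $\gamma_S=1$ if $|S|=m-f$.

**Merging two coalitions.** We claim that disjoint nonempty sets with $|S\cup T|\le m-f$ satisfy

$$\sqrt{\gamma_{S\cup T}}\le\sqrt{\gamma_S+\gamma_T+2\delta}+2\sqrt\delta.\tag{6}$$

Fix $\epsilon\in(0,1)$ and put $\lambda=1+\epsilon$. Write $v=t(e_1+e_2)/2$ with $t>0$, where $e_1,e_2$ are orthonormal and also lie on axes or diagonals. Let $P$ be the profile equal to $t\lambda e_1$ on $S$, to $t\lambda e_2$ on $T$, and to zero elsewhere. Write $\Gamma(P)=t(X_1e_1+X_2e_2)$.

The premise of (2) says that each displacement $\Delta_i$ obeys $\|\Delta_i\|^2\le2r\langle\Delta_i,y\rangle$. In particular, it allows $\Delta_i=0$.

First apply (2) to the move from $v1_{S\cup T}$ to $P$, with $y=(e_1+e_2)/\sqrt2$. The nonzero displacements have squared norm $t^2(\frac12+\epsilon+\epsilon^2)$ and inner product $t\epsilon/\sqrt2$ with $y$. We may take $r=t(\frac12+\epsilon+\epsilon^2)/(\sqrt2\,\epsilon)$, which exceeds the initial diameter $t/\sqrt2$. This gives

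$$\gamma_{S\cup T}(v)\le X_1+X_2+\delta\Big(\frac1{2\epsilon}+1+\epsilon\Big).\tag{7}$$

Next apply (2) to the move from $P$ to $t\lambda e_11_S$, with

$$y=\frac{e_1-\epsilon e_2}{\sqrt{1+\epsilon^2}},\qquad r=\frac{t\lambda\sqrt{1+\epsilon^2}}{2\epsilon}\ge\frac{t\lambda}{\sqrt2}=\frac{\operatorname{diam}(P)}2.$$

The only nonzero displacement is $-t\lambda e_2$, and it meets the premise with equality. Hence

$$X_1-\epsilon X_2\le\lambda\Big(\gamma_S(t\lambda e_1)+\delta\,\frac{1+\epsilon^2}{2\epsilon}\Big).$$

Add the corresponding inequality for $T$, substitute into (7), and let $t\to\infty$:

$$\gamma_{S\cup T}\le\frac{1+\epsilon}{1-\epsilon}\Big(\gamma_S+\gamma_T+\frac\delta\epsilon+\delta\epsilon\Big)+\delta\Big(\frac1{2\epsilon}+1+\epsilon\Big)\le\frac{1+\epsilon}{1-\epsilon}\Big(\gamma_S+\gamma_T+\frac{2\delta}\epsilon\Big).$$

The last step uses $\frac{1+\epsilon}{1-\epsilon}(\frac1\epsilon-\epsilon)=\frac1\epsilon+2+\epsilon$. With $s=\epsilon/(1-\epsilon)$, the right side equals $(1+2s)(\gamma_S+\gamma_T+2\delta+2\delta/s)$. Minimizing over $s>0$ proves (6).

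**Doubling.** Define $a_0=0$ and $a_{j+1}=\sqrt{2a_j^2+2}+2$. Splitting sets into nearly equal halves and applying (6) gives, by induction,

$$\gamma_S\le\delta a_j^2\qquad\text{whenever }|S|\le\min\{2^jf,\ m-f\}.$$

For $j\ge1$ put $B_j=6.3\cdot2^{j/2}-5.4$, so that $B_j\ge3.5$. We have $a_1=2+\sqrt2\le B_1$. If $a_j\le B_j$, then

$$a_{j+1}\le\sqrt2\,(B_j+\tfrac17)+2\le\sqrt2\,B_j+5.4(\sqrt2-1)=B_{j+1}.$$

Thus $a_j^2\le40\cdot2^j$. The least $j$ with $2^jf\ge m-f$ has $2^j<2/\alpha$. A set of size $m-f$ therefore gives $1\le\delta a_j^2<80\delta/\alpha$. ∎

For $\alpha=1/5$ one may take $j=2$. Since $a_2^2<49.5$, this gives $\delta>2/99$.

## B Proof of Lemma 2

Write $r_i=\|g_i\|$, let $u_i=g_i/r_i$ for $g_i\neq0$, and put $C=\{i:r_i>\tau\}$. Then

$$G(g)=\bar g-\frac{E(g)}m,\qquad E(g)=\sum_{i\in C}(g_i-\tau u_i).$$

**Increments.** Equip profiles with the Euclidean norm $(\sum_i\|g_i\|^2)^{1/2}$. Inequality (3) says that $E$ is $\sqrt{3f}$-Lipschitz.

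The number $\sqrt f\,\tau$ is the distance from $g$ to the set of profiles with at most $f$ nonzero entries. Hence $\tau$ is Lipschitz, and so is $E$. It therefore suffices to bound the derivative almost everywhere. Outside a null set, the $r_i$ are positive, distinct and different from $\tau$, so $C$ and $\mathcal U$ are locally constant.

Fix a unit vector $y$. Put $y_i=\langle u_i,y\rangle$ and $s=\frac1f\sum_{i\in C}y_i$. The gradient of $\langle E,y\rangle$ with respect to $g_i$ is

$$1_{i\in C}\Big[y_iu_i+\Big(1-\frac\tau{r_i}\Big)(y-y_iu_i)\Big]-1_{i\in\mathcal U}\,\frac{s\,g_i}\tau.$$

The bracket has norm at most one, and its inner product with $g_i$ is $y_ir_i$. Let $J=C\cap\mathcal U$, $w=\sqrt{|J|/f}\le1$ and $z=\frac1f\sum_{i\in J}y_ir_i/\tau$. Since $|C|\le f+|J|$ and $\sum_{i\in\mathcal U}r_i^2=f\tau^2$,

$$\frac1f\|\nabla\langle E,y\rangle\|^2\le1+w^2+s^2-2sz\le1+w^2+(s-z)^2.$$

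By Cauchy–Schwarz,

$$|s-z|\le\frac{|C\setminus\mathcal U|}f+\frac1f\sum_{i\in J}\Big(\frac{r_i}\tau-1\Big)\le1+w-w^2.$$

Finally, $1+w^2+(1+w-w^2)^2=3-(1-w)^2(1-w^2)\le3$. This proves (3).

**Values.** Let $Q=\sum_{i\in\mathcal M}r_i^2$ and $n=|C\cap\mathcal M|$. Then $Q\ge f\tau^2$ and $n\le2f$. Each user outside $\mathcal M$ contributes a vector of norm at most $\tau$, so

$$\Big\|mG-\sum_{i\in\mathcal M}g_i\Big\|\le f\tau+\sum_{i\in C\cap\mathcal M}(r_i-\tau)\le(f-n)\tau+\sqrt{nQ}.$$

If $n\ge f$, this is at most $\sqrt{2fQ}$. If $n<f$, it is at most $(1-n/f+\sqrt{n/f})\sqrt{fQ}\le\frac54\sqrt{fQ}\le\sqrt{2fQ}$. Dividing by $m-f$ and squaring proves (4). ∎

## C Proof of Theorem 1

**Part (a).** Let $q=0$. Following [10], define

$$V(\theta)=\min_{|U|=m-b}\frac1{2|U|}\sum_{i\in U}\|\theta-c_i\|^2.$$

NBS retains a minimizing set $U_t$ and outputs $G_t=\theta_t-\bar c_{U_t}$, where $\bar c_U$ is the mean of the centers in $U$. Thus $V(\theta_{t+1})\le V(\theta_t)-\frac\eta2\|G_t\|^2$, and $G_t\to0$. The iterates approach the finite set of means $\bar c_U$ with steps tending to zero, so they converge.

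If $b=0$, the method is gradient descent on a coercive, strictly convex function with locally Lipschitz gradient. It converges for sufficiently small steps.

**Part (b).** Put $\psi_v(s)=(s^2/2+v)^qs$. The gradient of a user with parameters $(c,v)$ points away from $c$ and has norm $\psi_v(\|\theta-c\|)$. The function $\psi_v$ is an increasing bijection of $[0,\infty)$. It satisfies $\psi_v\ge\psi_0$, and $\psi_v'(s)\ge\psi_v(s)/s>0$ for $s>0$. Given $v$, we can prescribe any nonzero gradient $w$ at any point $z$ by choosing

$$c=z-\psi_v^{-1}(\|w\|)\,\frac w{\|w\|}.$$

*Step 1: the majority.* Take $n=m-b-1\ge4$ users with $v_i=0$. Place $n-1$ centers at $e=(1,0)$ and one at $e'=(\cos\xi,\sin\xi)$. Let $p(\theta)$ be the gradient of a user centered at $e$. These gradients are continuous and positively homogeneous in $\theta-c_i$. We can therefore fix $\xi\in(0,1/8)$ so small that every majority gradient is within $\|p(\theta)\|/(2m)$ of $p(\theta)$ whenever $\|\theta-e\|\ge1/4$.

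Let $\phi$ be minus the sum of the majority gradients. With $N=(n-1)ee^\top+e'e'^\top$,

$$\phi(0)=2^{-q}\big((n-1)e+e'\big),\qquad D\phi(0)=-2^{-q}(nI+2qN).$$

Moreover,

$$N\big((n-1)e+e'\big)=(n-1+\cos\xi)(n-1)e+\big((n-1)\cos\xi+1\big)e'.$$

The multipliers of $(n-1)e$ and $e'$ differ by $(n-2)(1-\cos\xi)>0$. Since $q>0$, the vector $\phi(0)$ is not an eigenvector of the symmetric matrix $D\phi(0)$.

*Step 2: two competing types.* Put $P=\|\phi(0)\|$ and $u=\phi(0)/P$. The remaining users have variance parameter $v^{(1)}=0$ or $v^{(2)}$. Let

$$k_j=\psi'_{v^{(j)}}\big(\psi_{v^{(j)}}^{-1}(P)\big).$$

Since $\psi_v^{-1}(P)\to0$ as $v\to\infty$, we can fix $v^{(2)}$ with $k_2>k_1$. By Step 1 there is a vector $h$ with

$$\langle u,h\rangle=1,\qquad\langle u,D\phi(0)h\rangle=k:=\frac{k_1+k_2}2.$$

Set $z_1=0$ and $z_2=\epsilon h$. Add $b$ users of type 1 and one user of type 2. Choose their centers so that their gradients $p_1,p_2$ satisfy $p_j(z_j)=\phi(z_j)$. We have $\|p_1(z_1)\|=P$, and as $\epsilon\downarrow0$,

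$$\begin{aligned}\|p_2(z_2)\|&=P+k\epsilon+o(\epsilon),\\ \|p_1(z_2)\|&=P+k_1\epsilon+o(\epsilon),\\ \|p_2(z_1)\|&=P+(k-k_2)\epsilon+o(\epsilon).\end{aligned}$$

Fix $\epsilon>0$ small enough that both centers have negative first coordinate and that type $j$ has the strictly longer of the two gradients at $z_j$, for $j=1,2$.

The field $V_j=p_j-\phi$ is the gradient of a strictly convex function, so $z_j$ is its only zero. Consequently, $V_j\ne0$ wherever type $j$ has the shorter gradient or the two are tied.

*Step 3: every point has a neighborhood containing no tail of a run.* We use the following consequence of $\sum_t\eta_t=\infty$. If the aggregates along a tail have inner product at least some $c>0$ with a fixed vector, then that tail is unbounded.

Fix $\theta^\circ$. By continuity, any set retained by NBS sufficiently near $\theta^\circ$ can also be retained at $\theta^\circ$ under some tie-breaking.

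Suppose first that some majority gradient at $\theta^\circ$ has norm at least $\min_j\|p_j(\theta^\circ)\|$. Then $\|\theta^\circ-e\|\ge1/4$. Otherwise the majority centers would be within $3/8$ of $\theta^\circ$ and the other centers at least $3/4$ away.

It follows that at least $n+1=m-b$ gradients, and hence all retained gradients, have norm at most $(1+\frac1{2m})\|p\|$. Any retained set contains at least $m-2b-1\ge b+2$ majority users and at most $b+1$ others. Its gradient sum therefore has inner product at least $\|p\|^2/2>0$ with $p=p(\theta^\circ)$. A positive lower bound persists on a small ball, which thus contains no tail.

Suppose instead that all majority gradients at $\theta^\circ$ are strictly shorter than both $p_1$ and $p_2$. Nearby, the aggregate is $V_j/(m-b)$, where type $j$ has the shorter gradient. By Step 2, every field that can be selected at $\theta^\circ$ is nonzero there. If only one can be selected, or if the two do not point in opposite directions, a fixed vector has positive inner product with each. Again a small ball contains no tail.

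It remains to treat a tie at which $V_1$ and $V_2$ point in opposite directions. Put $\ell=\|p_1\|-\|p_2\|$ and $u_j=p_j/\|p_j\|$. Then $\nabla\ell=a_1u_1-a_2u_2$ with $a_1,a_2>0$. At $\theta^\circ$ we have $V_1-V_2=\|p_1\|(u_1-u_2)\ne0$, so

$$\langle\nabla\ell,V_1-V_2\rangle=\|p_1\|(a_1+a_2)(1-\langle u_1,u_2\rangle)>0.$$

Since the fields are opposite, continuity gives

$$\langle\nabla\ell(x),V_1(x')\rangle>0>\langle\nabla\ell(x),V_2(x')\rangle$$

for all $x,x'$ in a small ball. A step within this ball that uses $V_1$ starts at $\ell\le0$ and strictly decreases $\ell$. A step that uses $V_2$ starts at $\ell\ge0$ and strictly increases $\ell$. A tail inside the ball would therefore use one field forever. That field is nonzero at $\theta^\circ$, so this is impossible if the ball is small enough.

*Step 4: a uniform amplitude.* Let $K$ be the compact set of points within distance $2$ of the convex hull of the centers. Suppose that a tail has diameter less than $1$ and contains a point outside $K$. By separation, there is a unit vector $w$ with $\langle\theta_t-c_i,w\rangle\ge1$ for all $i$ along the tail. Then $\langle\nabla H_i(\theta_t),w\rangle\ge2^{-q}$ for all $i$, so the tail is unbounded, a contradiction.

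Every tail of diameter less than $1$ therefore lies in $K$. Take $r_0<1$ smaller than a Lebesgue number of the cover of $K$ by the balls of Step 3. These balls do not depend on the run, and no tail has diameter less than $r_0$. ∎

## D Proof of Theorem 2

**Part (a).** Assume that every quadratic $\kappa$-instance has a stationary point. For each profile $g$, choose a stationary point $-\Gamma(g)$ of the instance $H_i(\theta)=\frac12\|\theta\|^2+\langle g_i,\theta\rangle$. Thus

$$G\big(g_1-\Gamma(g),\dots,g_m-\Gamma(g)\big)=0.$$

Robustness gives $\|\Gamma(g)-v\|\le R$ whenever $m-f$ inputs equal $v$.

Put $\delta=2/(\kappa-1)\le\alpha/80$. By Lemma 1, implication (2) fails for some $g,g',y,r$. Define

$$w=ry-\big(\Gamma(g')-\Gamma(g)\big),\qquad d_i=g_i'-g_i-ry.$$

Then $\|d_i\|\le r$ and

$$\|w\|\ge\langle w,y\rangle>(1+\delta)r=\frac{\kappa+1}{\kappa-1}\,r.$$

Choose symmetric matrices $E_i$ with $E_iw=d_i$ and $\|E_i\|=\|d_i\|/\|w\|$. Scalar multiples of reflections suffice. The matrices $A_i=\frac{\kappa+1}2(I+E_i)$ have eigenvalues in $[1,\kappa]$, so

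$$H_i(\theta)=\tfrac12\theta^\top A_i\theta+\langle g_i-\Gamma(g),\theta\rangle$$

defines a $\kappa$-instance. Its gradients at $\theta=0$ are $g_i-\Gamma(g)$. At $\theta'=2w/(\kappa+1)$ they are

$$g_i-\Gamma(g)+w+d_i=g_i'-\Gamma(g').$$

Both points are therefore stationary, and

$$\|\theta'\|>\frac{2r}{\kappa-1}\ge\frac{\operatorname{diam}(g)}{\kappa-1}\ge\frac{\sigma(0)}\kappa>0.$$

**Part (b).** The scalar trimmed mean is continuous and piecewise linear, with gradient of norm $(m-2f)^{-1/2}$ on each piece. Summing over coordinates gives

$$\|\mathrm{CTM}(g')-\mathrm{CTM}(g)\|^2\le\frac{\sum_i\|g_i'-g_i\|^2}{m-2f}\le\frac{\max_i\|g_i'-g_i\|^2}{1-2\alpha}.\tag{8}$$

For $y=\theta'-\theta$ and $\Delta_i=\nabla H_i(\theta')-\nabla H_i(\theta)$, strong convexity and smoothness imply [17, Theorem 2.1.12]

$$\langle\Delta_i,y\rangle\ge\frac{\|\Delta_i\|^2+\kappa\|y\|^2}{\kappa+1}.\tag{9}$$

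With $\eta=2/(\kappa+1)$, expanding the square yields $\|y-\eta\Delta_i\|\le\frac{\kappa-1}{\kappa+1}\|y\|$. CTM commutes with translations and real scalings, so the update (1) equals the CTM of the points $\theta-\eta\nabla H_i(\theta)$. Inequality (8) now gives the stated factor, which is below one exactly when $\alpha<2\kappa/(\kappa+1)^2$. Banach's fixed-point theorem completes the proof. ∎

## E Proof of Theorem 3

**Part (a).** Keep $y$ and $\Delta_i$ as in (9), and let $D$ be the difference of the aggregates at $\theta'$ and $\theta$. Put $a=\langle\bar\Delta,y\rangle$ and $S^2=\frac1m\sum_i\|\Delta_i\|^2$. Strong convexity, co-coercivity and (9) give, respectively,

$$a\ge\|y\|^2,\qquad S^2\le\kappa a,\qquad a\ge\frac{2\sqrt\kappa}{\kappa+1}\,S\|y\|.$$

By (3) and $3\alpha<1$,

$$\langle D,y\rangle\ge a-\sqrt{3\alpha}\,S\|y\|\ge\nu a,\qquad\|D\|^2\le4S^2\le4\kappa a.$$

For $\eta\le\nu/(4\kappa)$ it follows that

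$$\|y-\eta D\|^2\le\|y\|^2-(2\eta\nu-4\eta^2\kappa)a\le(1-\eta\nu)\|y\|^2.$$

The update is a contraction, and the claim follows from Banach's theorem.

**Part (b).** Let $G_t$ be the aggregate at time $t$. Put $\hat G_t=G_t/(1-\alpha)$, $\hat\eta=(1-\alpha)\eta$ and $h_t=\nabla H_{\mathcal M}(\theta_t)$. By (4),

$$\|\hat G_t-h_t\|^2\le\frac{2\alpha}{1-\alpha}\big(\|h_t\|^2+\sigma^2\big).$$

Since $\hat\eta\le1/L$, smoothness gives

$$H_{\mathcal M}(\theta_{t+1})-H_{\mathcal M}(\theta_t)\le-\frac{\hat\eta}2\|h_t\|^2+\frac{\hat\eta}2\|\hat G_t-h_t\|^2\le-\frac{\eta(1-3\alpha)}2\|h_t\|^2+\eta\alpha\sigma^2.$$

Summing over $t=0,\dots,T-1$ and rearranging proves the bound. ∎
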